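\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Us}{\mathcal{U}^{\ast}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IS}{\mathcal{I}(\mathcal{M},\mathcal{F}_{Y|Z})}

\begin{document}

\title{Sharp Identification in Short Panels: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Panel data models often contain latent variables, such as fixed effects and
initial conditions, about whose distribution nothing is assumed. Chesher,
Rosen and Zhang (2024) show that these variables can be projected out: a
structure lies in the identified set exactly when the distribution of the
remaining latent variables is selectionable with respect to a certain random
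set. This paper gives a short direct proof. One application of the
Hahn--Banach theorem yields the required joint distribution, for all values
of the exogenous variables at once. No theorem about random sets is used. The
characterization by moment inequalities, previously drawn from Artstein's
theorem, follows in a few more lines.
\end{abstract}

\section{Introduction}

The subject of this paper is identification in models that tie observed
outcomes, $Y$, and exogenous variables, $Z$, to two groups of latent
variables, $U$ and $V$. Such a model may restrict the distribution of $U$
given $Z$. About $V$ it says only that its values lie in a known set.

In a short panel $V$ typically holds fixed effects and unobserved initial
conditions, as in this example from \citet{CRZ24}, henceforth CRZ.

\begin{example}\label{ex}
In periods $t=1,\dots,T$ an outcome $Y_{1t}\in\{0,1\}$ satisfies
\begin{equation*}
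(2Y_{1t}-1)(\alpha Y_{2t}+Z_t\beta+\gamma Y_{1t-1}+C+U_t)\geq 0 .
\end{equation*}
The vector $Y$ collects these outcomes and the endogenous explanatory
variables $Y_{2t}$, and $V=(C,Y_{10})$ takes values in $\R\times\{0,1\}$.
\end{example}

CRZ attach to each observation $(y,z)$ the set $\Us(y,z)$ of values of $U$
that fit it for some value of $V$. Their main theorem states that a structure
is in the identified set if and only if, given $Z$, the distribution it
assigns to $U$ is selectionable with respect to $\Us(Y,Z)$. A corollary turns
this into the moment inequalities used in their nonlinear applications. In
both results necessity is immediate. The work lies in sufficiency, where a
joint distribution has to be built.

The construction given here starts from a simple bound. If $U$ lies in
$\Us(Y,Z)$, the mean of a function $f(Y,Z,U)$ cannot exceed the mean of its
supremum over that set. This bound is determined by the distribution of the
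observed variables and is sublinear in $f$. A structure prescribes the means
of functions of $(Z,U)$. If these respect the bound, the Hahn--Banach theorem
extends them to functions of $(Y,Z,U)$, and the extension is the distribution
sought.

Section \ref{sec:lit} compares this argument with earlier ones. Section
\ref{sec:sets} states and proves the results. Section \ref{sec:binary} returns
to Example \ref{ex}.

\section{Related literature}\label{sec:lit}

CRZ prove their theorem by reduction. They introduce sets of outcomes dual to
the sets $\Us(y,z)$ and refer to the proof of Theorem 2 of \citet{CR17},
henceforth CR. That rests on Theorem 1 of CR, which transfers selectionability
between the two kinds of set. The moment inequalities then come from the
theorem of \citet{Artstein83}, a continuum analogue of the marriage lemma.
\citet{CRZ26} restate the characterization as their Proposition 1, again using
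dual sets and results from random set theory.

The reduction itself takes few lines. The simplification claimed here is
relative to the whole argument, including the results on which it draws.
Followed through to a joint distribution of $(Y,Z,U)$, that argument has three
existence problems to solve. First, selectionability couples $U$ only with a
copy of the random set. Distinct outcomes can have the same set, so $Y$ has to
be restored, for instance by conditioning on the set. Second, the couplings
found at different values of $Z$ have to fit together
measurably.\footnote{Footnote 10 of \citet{CRZ26} cites a separate proposition
for the passage from conditional to joint selectionability.} Third, for the
corollary, a selection has to be produced from inequalities, which is
Artstein's theorem. Lemma \ref{lem} below replaces all three steps with one.

The use of the Hahn--Banach theorem to construct measures with given marginals
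goes back to \citet{Strassen65}, and the proof of Lemma \ref{lem} is an
adaptation of that method. \citet{Kellerer84} develops the general duality
theory. In econometrics, related duality arguments are used by \citet{EGH10},
\citet{GH11} and \citet{BMM11}, and a separation argument covering panel
models is given by \citet{BLM26}. None of their theorems is invoked here.
Neither the characterizations nor the method is claimed as new. The
contribution is to show that the method, applied once to $(Y,Z,U)$, does the
work of the whole chain just described.

\section{Identified sets}\label{sec:sets}

\noindent\textbf{Notation}. \textit{The distribution of the observed variables
$(Y,Z)$ is $F$. Its $Z$ marginal is $F_Z$, to which ``a.e.\ $z$'' refers, and
$\mathcal{F}_{Y|Z}=\{F_z\}$ collects the conditional distributions of $Y$
given $Z=z$. Conditional distributions are regular, and probability measures
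are completed. All variables take values in Euclidean spaces, and
$\mathcal{R}_V$ is the known set of possible values of $V$. A rational ball is
an open ball with rational centre and radius. The supremum of the empty set is
$-\infty$.}\medskip

A structure is a pair $(h,\mathcal{G}_{U|Z})$ in which $h(y,z,u,v)$ is a real
function and $\mathcal{G}_{U|Z}=\{G_z\}$ collects conditional distributions of
$U$ given $Z=z$. A model $\mathcal{M}$ is a set of structures. For a given
structure let $G(dz,du)\equiv G_z(du)F_Z(dz)$ and, suppressing dependence on
$h$,
\begin{align*}
\mathcal{D}&\equiv\{(y,z,u,v):v\in\mathcal{R}_V,\ h(y,z,u,v)=0\},\\
\Us(y,z)&\equiv\{u:(y,z,u,v)\in\mathcal{D}\text{ for some }v\}.
\end{align*}
Two conditions are imposed on every structure in $\mathcal{M}$. Both are part
of Restrictions A1--A6 of CRZ.
\begin{enumerate}
\item[R1.] The function $h$, its domain and $\mathcal{R}_V$ are Borel, so
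$\mathcal{D}$ is a Borel set.
\item[R2.] For a.e.\ $z$, the set $\Us(y,z)$ is closed for $F_z$-almost every
$y$.
\end{enumerate}

The identified set $\IS$ consists of the structures in $\mathcal{M}$ that can
generate the data, that is, those for which there is a random vector
$(Y,Z,U,V)$ with
\begin{equation}\label{def}
(Y,Z)\sim F,\qquad (Z,U)\sim G,\qquad \PP[(Y,Z,U,V)\in\mathcal{D}]=1 .
\end{equation}
Corollary \ref{cor:dual} confirms that the definitions in CR and
\citet{CRZ26}, which use sets of outcomes, give the same set.

A distribution $Q$ is selectionable with respect to a random closed set
$\mathcal{A}$, written $Q\preceq\mathcal{A}$, if some probability space
carries a vector $\tilde A\sim Q$ and a set $\tilde{\mathcal{A}}$ distributed
as $\mathcal{A}$ with $\tilde A\in\tilde{\mathcal{A}}$ almost
surely.\footnote{As usual, the distribution of $\mathcal{A}$ is defined on the
$\sigma$-field generated by the events that $\mathcal{A}$ meets a given open
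set, or equivalently a given compact set.} The result to be proved is Theorem
1 of CRZ.

\begin{theorem}\label{thm}
Under R1 and R2, a structure in $\mathcal{M}$ belongs to $\IS$ if and only if
\begin{equation}\label{sel}
G_z\preceq\Us(Y,z)\quad\text{when }Y\sim F_z,\qquad\text{for a.e.\ }z .
\end{equation}
\end{theorem}

Three textbook facts are used.
\begin{enumerate}
\item[F1.] (Hahn--Banach; \citealp[Theorem 3.2]{Rudin91}.) Let $p$ be a
real-valued sublinear functional on a real vector space. A linear functional
on a subspace, bounded above there by $p$, extends to a linear functional
$L\leq p$ on the whole space.

\item[F2.] (Riesz; \citealp[Theorems 2.14 and 2.18]{Rudin87}.) A positive
linear functional $L$ on the continuous real functions on a compact metric
space, with $L(1)=1$, is the expectation under a unique Borel probability
measure.

\item[F3.] (Measurable projection and choice; see the Appendix.) Let
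$\mathcal{E}\subseteq\R^m\times\R^n$ be Borel and let $\mu$ be a probability
distribution on $\R^m$. The projection of $\mathcal{E}$ on $\R^m$ is
$\mu$-measurable, and there is a Borel function $s$ with
$(w,s(w))\in\mathcal{E}$ for $\mu$-almost every $w$ in that projection.
\end{enumerate}

Let $\mathcal{K}$ be the compact space obtained by letting each coordinate of
$(y,z,u)$ range over $[-\infty,\infty]$. Let $\Phi$ be the space of continuous
real functions on $\mathcal{K}$, and $\Phi_0$ the subspace of functions
$g(z,u)$ that do not depend on $y$. For $f\in\Phi$ and finite $(y,z)$ define
\begin{equation*}
f^{\ast}(y,z)\equiv\sup\{f(y,z,u):u\in\Us(y,z)\}.
\end{equation*}
This function is bounded above. It is measurable by F3, because
$\{f^{\ast}>t\}$ is a projection of $\mathcal{D}\cap\{f>t\}$.\footnote{In the
same way the sets on which $\Us(y,z)$ meets a given Borel set, and on which
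$u\in\Us(y,z)$, are measurable under every distribution, whether or not $z$ is
held fixed. A measurable function equals a Borel function outside a Borel null
set, so iterated integration is valid.}

The construction is carried out in the next Lemma.

\begin{lemma}\label{lem}
There is a random vector satisfying (\ref{def}) if
\begin{equation}\label{bound}
\int g\,dG\leq\int g^{\ast}\,dF\qquad\text{for all }g\in\Phi_0 .
\end{equation}
\end{lemma}

\begin{proof}
With $g=0$, (\ref{bound}) shows that $\Us(y,z)$ is nonempty $F$-almost
everywhere. So $p(f)\equiv\int f^{\ast}dF$ is finite and sublinear on $\Phi$.
By F1 the functional $g\mapsto\int g\,dG$ on $\Phi_0$ extends to a linear
$L\leq p$ on $\Phi$. Then $L(1)=1$, and $L$ is positive because $f\leq0$
implies $L(f)\leq p(f)\leq0$. By F2 there is a random element $(Y,Z,U)$ of
$\mathcal{K}$ with $(Z,U)\sim G$ and
\begin{equation}\label{dom}
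\E[f(Y,Z,U)]\leq\int f^{\ast}dF\qquad\text{for all }f\in\Phi .
\end{equation}
Taking $f=\pm a(y,z)$, with $a$ continuous, gives $(Y,Z)\sim F$. In particular
all coordinates are finite almost surely.

Now take $f=a(y,z)b(u)$, where $a\geq0$ is continuous and $b$ is continuous,
positive on a rational ball $\mathcal{B}$ and zero elsewhere. Then (\ref{dom})
reads
\begin{equation*}
\E[a(Y,Z)\,b(U)]\leq\E[a(Y,Z)\,b^{\ast}(Y,Z)] .
\end{equation*}
By approximation in $L^1(F)$ this also holds when $a$ is the indicator of
$\{\Us(y,z)\cap\mathcal{B}=\emptyset\}$. The right side is then zero, so
\begin{equation*}
\PP[U\in\mathcal{B}\text{ and }\Us(Y,Z)\cap\mathcal{B}=\emptyset]=0 .
\end{equation*}
There are countably many rational balls, so $U$ lies in the closure of
$\Us(Y,Z)$ almost surely. By R2, applied conditionally on $Z$, it lies in
$\Us(Y,Z)$ almost surely. Finally apply F3 to $\mathcal{D}$ and the
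distribution of $(Y,Z,U)$, and set $V=s(Y,Z,U)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Suppose (\ref{def}) holds. For a.e.\ $z$, conditionally on $Z=z$, one has
$Y\sim F_z$, $U\sim G_z$ and $U\in\Us(Y,z)$ almost surely. This is
(\ref{sel}).

Conversely, let $\tilde U\in\tilde{\mathcal{U}}$ be a pair supplied by
(\ref{sel}) at $z$. For every $g\in\Phi_0$,
\begin{equation}\label{cond}
\int g(z,u)\,G_z(du)=\E[g(z,\tilde U)]
\leq\E\Big[\sup_{u\in\tilde{\mathcal{U}}}g(z,u)\Big]
=\int g^{\ast}(y,z)\,F_z(dy).
\end{equation}
The two outer expressions do not depend on the pair chosen. Integrating them
over $z$ gives (\ref{bound}), and Lemma \ref{lem} applies.
\end{proof}

The same Lemma gives Corollary 1 of CRZ without Artstein's theorem.

\begin{corollary}\label{cor:ineq}
Under R1 and R2, a structure in $\mathcal{M}$ belongs to $\IS$ if and only if,
for every closed set $\mathcal{S}$,\footnote{CRZ use closed subsets of the
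support $\mathcal{R}_U$ of $U$, which carries each $G_z$ and contains each
$\Us(y,z)$. This is equivalent, since replacing $\mathcal{S}$ by
$\mathcal{S}\cap\mathcal{R}_U$ changes neither side.}
\begin{equation}\label{ineq}
F_z(\{y:\Us(y,z)\subseteq\mathcal{S}\})\leq G_z(\mathcal{S})
\qquad\text{for a.e.\ }z .
\end{equation}
\end{corollary}

\begin{proof}
Under (\ref{def}), $\Us(Y,Z)\subseteq\mathcal{S}$ implies $U\in\mathcal{S}$
almost surely, which gives (\ref{ineq}).

Conversely, outside a single null set of values of $z$, the inequality holds
for all complements of finite unions of rational balls. By decreasing limits
it holds there for all closed sets. For $g\in\Phi_0$ and $t\in\R$ choose
$\mathcal{S}=\{u:g(z,u)\leq t\}$, to obtain
\begin{equation*}
F_z(\{y:g^{\ast}(y,z)\leq t\})\leq G_z(\{u:g(z,u)\leq t\}).
\end{equation*}
So $g^{\ast}(\cdot,z)$ under $F_z$ stochastically dominates $g(z,\cdot)$ under
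$G_z$, and its mean is at least as large. Integrating over $z$ gives
(\ref{bound}).
\end{proof}

Sets of outcomes have played no part so far. They are needed only to reconcile
(\ref{def}) with other definitions of the identified set. Condition (a) below
is the definition of CR applied to the projected model, which appears in
Remark 9 of CRZ. Condition (b) corresponds to Definition 1 of \citet{CRZ26}.
In each the set $\mathcal{Y}$ is taken to be a random closed set, as in
Restriction A6.

\begin{corollary}\label{cor:dual}
Under R1 and R2, each of the following is necessary and sufficient for a
structure in $\mathcal{M}$ to belong to $\IS$.
\begin{enumerate}
\item[(a)] For a.e.\ $z$, $F_z\preceq\mathcal{Y}\equiv\{y:U\in\Us(y,z)\}$,
where $U\sim G_z$.
\item[(b)] For a.e.\ $z$,
$F_z\preceq\mathcal{Y}\equiv\{y:(y,z,U,V)\in\mathcal{D}\}$ for some $(U,V)$
with $U\sim G_z$.
\end{enumerate}
\end{corollary}

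\begin{proof}
Both follow from (\ref{def}) by conditioning on $Z$. Conversely, let
$\mathcal{S}$ be closed and let $\mathcal{T}$ be a compact subset of
$\{y:\Us(y,z)\subseteq\mathcal{S}\}$. In either case $\mathcal{Y}$ can meet
$\mathcal{T}$ only if $U\in\mathcal{S}$, so
\begin{equation*}
F_z(\mathcal{T})\leq\PP[\mathcal{Y}\cap\mathcal{T}\neq\emptyset]
\leq G_z(\mathcal{S}).
\end{equation*}
The supremum over $\mathcal{T}$ gives (\ref{ineq}).
\end{proof}

\subsection*{Remarks}

\begin{enumerate}
\item The outcomes and exogenous variables may be discrete or continuous, the
sets $\Us(y,z)$ may be unbounded, and $h$ need not be continuous. The absolute
continuity of $G_z$ assumed by CRZ is not used.

\item Theorem \ref{thm} is stated for almost every $z$, as in equation (3) of
CRZ. Taking $F_Z$ to be a point mass gives the same equivalences at each $z$
at which R2 holds. So the results also hold when identification is defined by
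a requirement at every $z$.

\item The matching of the two distributions $F$ and $G$ is done entirely in
Lemma \ref{lem}. Fact F3 serves only to make the expressions measurable and,
in the last line of that proof, to realize $V$ as a random vector.

\item Closedness cannot be dropped from Corollary \ref{cor:ineq}, even when
the boundary of every $\Us(y,z)$ has probability zero. Let $Z$ be constant,
$h=u-y-e^{v}$ and $\mathcal{R}_V=\R$, and let $F_z$ and $G_z$ be standard
normal. A closed set containing $\Us(y,z)=(y,\infty)$ contains $y$, so
(\ref{ineq}) holds. But (\ref{def}) would require $U>Y$ almost surely, which
is impossible because the means are equal.
\end{enumerate}

\section{A dynamic binary response panel model}\label{sec:binary}

In Example \ref{ex} the last step of Lemma \ref{lem} is explicit. Given
$(y,z,u)$ and a trial value $y_{10}\in\{0,1\}$, write
$w_t\equiv\alpha y_{2t}+z_t\beta+\gamma y_{1t-1}+u_t$. The admissible values
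of the fixed effect form the interval
\begin{equation*}
\mathcal{J}(y_{10})\equiv\Big\{c\in\R:\ \sup_{t:\,y_{1t}=1}(-w_t)\leq c\leq
\inf_{t:\,y_{1t}=0}(-w_t)\Big\},
\end{equation*}
where $t$ runs over $1,\dots,T$. For each $y_{10}$ the values of $u$ at which
this interval is nonempty form a closed polyhedron. The set $\Us(y,z)$ is the
union of the two polyhedra, so R2 holds. For $s(y,z,u)$ one can take the
smallest $y_{10}$ with $\mathcal{J}(y_{10})\neq\emptyset$, together with the
point of that interval nearest to zero.

The fixed effect so constructed generally depends on $U$ and $Z$. This is
where the absence of restrictions on the distribution of $V$ is used.

\section{Concluding remarks}

Selectionability and the containment inequalities each imply the bound
(\ref{bound}), and that bound alone produces a joint distribution of observed
and latent variables. The sharpness of the identified sets in CRZ can
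therefore be verified by a single argument. It does not cover models that
restrict the distribution of $U$ given $V$, since $V$ can then no longer be
chosen last.

\appendix
\section{Measurable projection and choice}

Fact F3 is due to Lusin, Jankov and von Neumann
\citep[Theorems 18.1 and 21.10]{Kechris95}. The classical capacitability
argument is recalled here for completeness. It uses only the fact that a
nonempty Borel set $\mathcal{E}$ is the image of $\mathbb{N}^{\mathbb{N}}$
under a continuous map $\phi$ \citep[Theorem 13.7]{Kechris95}.

Let $\pi$ denote projection on $\R^m$, let $\psi\equiv\pi\circ\phi$, and let
$\bar\mu$ be the outer measure of $\mu$. Fix $c<\bar\mu(\pi\mathcal{E})$.
Since $\bar\mu$ is continuous along increasing sequences, integers
$k_1,k_2,\dots$ can be chosen in turn so that
\begin{equation*}
\mathcal{N}_j\equiv\{x\in\mathbb{N}^{\mathbb{N}}:x_i\leq k_i
\text{ for }i\leq j\}
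\quad\text{satisfies}\quad\bar\mu(\psi\mathcal{N}_j)>c .
\end{equation*}
The set $\mathcal{N}\equiv\bigcap_j\mathcal{N}_j$ is compact. If $w$ lies in
the closure of every $\psi\mathcal{N}_j$, choose $x^j\in\mathcal{N}_j$ with
$\psi(x^j)\to w$. A diagonal subsequence converges to a point of
$\mathcal{N}$, so $w\in\psi\mathcal{N}$. Hence $\phi\mathcal{N}$ is a compact
subset of $\mathcal{E}$ whose projection has measure at least $c$. Letting $c$
increase to $\bar\mu(\pi\mathcal{E})$ gives compact sets
$\mathcal{E}_1,\mathcal{E}_2,\dots\subseteq\mathcal{E}$ whose projections
cover $\pi\mathcal{E}$ up to a null set. So $\pi\mathcal{E}$ is measurable.

For $w\in\bigcup_i\pi\mathcal{E}_i$, take the first $\mathcal{E}_i$ whose
section at $w$ is nonempty. In a fixed enumeration of closed dyadic cubes,
take the first unit cube that meets this section, then the first of its
subcubes of half the side that meets it, and so on. The cubes shrink to a
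point $s(w)$ of the section. Put $s(w)=0$ for all other $w$. The set of $w$ at
which the section of a given $\mathcal{E}_i$ meets a given cube is compact. So
the centres of the successive cubes are Borel functions of $w$, and so is
their limit $s$.

\end{document}
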